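# A Short Proof of the Tightness Order of IBP, LBP and CROWN

Claude

*Autonomous unpublished manuscript*

## Abstract

Lyu et al. (CVPR 2021) order five robustness verification methods by tightness. When bounding lines follow their tight strategy, LBP and CROWN-IBP are at least as tight as IBP, CROWN-LBP is at least as tight as both, and CROWN is the tightest. In this paper, we give a short and self-contained proof of this theorem. We show that all five methods iterate one monotone map on sets, and differ only in where a set is replaced by an enclosing box. The whole ordering then follows from a single chain of inclusions. The only optimization fact we use is the formula for the minimum of a linear function on a box.

## 1. Introduction

A robustness certificate for a neural network rests on bounds for its outputs over a set of perturbed inputs. Interval bound propagation (IBP) [2] computes such bounds with constants. Linear bound propagation (LBP) [4] carries linear functions of the input forward, and CROWN [10] carries a linear objective backward. CROWN-IBP [9] and CROWN-LBP [4] run one backward pass on top of a forward method. The more expensive methods need not be tighter: with its default bounding lines, CROWN can be much looser than IBP [9].

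Lyu et al. [4, Theorem 2] prove that a suitable choice of lines restores the expected order. Their argument, outlined in [4, Section 4], has several separate ingredients. They reduce IBP to a special case of CROWN, and also to a special case of LBP. They prove that tighter lines improve LBP. They import the corresponding result for CROWN from [5], where it is deduced from an optimality theorem for a linear program. We know of no other proof of the full statement.

Our proof needs none of these results. The coefficients computed by two methods are awkward to compare, because their signs, and hence the lines they select, can differ. We compare the sets that the methods describe instead. Our contributions are as follows:

1. We express one step of IBP, LBP and CROWN through the same monotone map, the *relaxed layer*.
2. We prove the theorem of [4] in full, for every depth and every $l_p$ ball. One induction gives all the inequalities, for lower and upper bounds together.
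3. We isolate the two properties of bounding lines that the proof uses, and give lines with these properties for LeakyReLU and ParamRamp.

## 2. Background and Related Work

In this section, we fix notation, define the five methods as in [4], and review the ideas closest to our proof.

**Networks and boxes.** An $m$-layer network computes
$$z^{(k)}=A_k(a^{(k-1)}),\qquad a^{(k)}=\sigma(z^{(k)}),\qquad A_k(a)=W^{(k)}a+b^{(k)}.$$
The input $a^{(0)}=x$ ranges over $X=\mathbb B_p(x_0,\epsilon)$, or over any nonempty compact set. The activation $\sigma$ is ReLU, except in Section 5.

Inequalities, minima and maxima of vectors are coordinatewise. A *box* is a set $[\alpha,\beta]=\{z:\alpha\le z\le\beta\}$ with $\alpha\le\beta$. We write $\square S$ for the smallest box containing a nonempty bounded set $S$. Clearly $S\subseteq\square S$, and $\square$ preserves inclusions. With $w_+=\max(w,0)$ and $w_-=\min(w,0)$ taken entrywise, every row vector $w$ satisfies
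$$\min_{a\in[\alpha,\beta]}wa=w_+\alpha+w_-\beta. \tag{1}$$

**The tight strategy.** A neuron with input range $J=[l,u]$ receives the following bounding lines. If $l=u=0$, either of the first two rows may be used.

| Status | $h_J^L(z)$ | $h_J^U(z)$ |
|---|---|---|
| Dead, $u\le0$ | $0$ | $0$ |
| Alive, $l\ge0$ | $z$ | $z$ |
| Unstable, $l<0<u$ | $0$ | $u(z-l)/(u-l)$ |

For a box $J$, the lines act coordinatewise. They have two properties, which we check in Appendix A.1.

- **(P1)** The slopes are nonnegative, $h_J^L(l)=\sigma(l)$, and $h_J^U(u)=\sigma(u)$.
- **(P2)** If $z\in J\subseteq J'$, then $h_{J'}^L(z)\le h_J^L(z)\le\sigma(z)\le h_J^U(z)\le h_{J'}^U(z)$.

**Forward methods.** Every method starts from the exact first-layer box $\square A_1(X)$. To describe the step between layers $k$ and $k+1$, let $J=[l,u]$ be the box of layer $k$, and abbreviate $W=W^{(k+1)}$, $b=b^{(k+1)}$. The next box of IBP is
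$$\big[\,W_+\sigma(l)+W_-\sigma(u)+b,\;\; W_+\sigma(u)+W_-\sigma(l)+b\,\big]. \tag{2}$$
LBP maintains two affine functions $\alpha_k,\beta_k$ of $x$, starting from $\alpha_1=\beta_1=A_1$. Its box at layer $k$ is $J=[\min_X\alpha_k,\max_X\beta_k]$, and it sets
$$
\begin{aligned}
\alpha_{k+1}&=W_+h_J^L(\alpha_k)+W_-h_J^U(\beta_k)+b,\\
\beta_{k+1}&=W_+h_J^U(\beta_k)+W_-h_J^L(\alpha_k)+b.
\end{aligned}\tag{3}
$$
On an $l_p$ ball, the extrema of an affine function are exactly the closed-form Hölder bounds of [4].

**Backward methods.** A *backward step* through $J$ turns a scalar affine function $g(z)=cz+d$ on layer $k+1$ into the following affine function on layer $k$:
$$\tilde g(z)=(cW)_+h_J^L(z)+(cW)_-h_J^U(z)+cb+d. \tag{4}$$
A *backward pass* repeats this step until it reaches a function $g_1$ on layer 1, and returns $\min_{x\in X}g_1(A_1(x))$ as a lower bound for $g$. Taking $g(z)=\pm z_i$ for every $i$ gives a box for the layer where the pass began.

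CROWN computes the box of each layer in turn by a backward pass through its own earlier boxes. CROWN-IBP and CROWN-LBP compute the box of layer $m$ by a backward pass through the boxes of IBP and LBP, respectively.

**Related work.** Salman et al. [6] view backward propagation as a greedy solver for a convex relaxation, and Lyu et al. [5] prove that CROWN solves its two-line relaxation exactly. Tjandraatmadja et al. [8, Section 4.1] explain the backward pass as elimination of variables. Theorem 1(b) below is the one-layer form of this known idea. Comparing analyses through monotone maps and enclosures is standard in abstract interpretation [1], and Jovanović et al. [3, Appendix B.2] compare IBP with the hybrid box domain by nesting their constraints. Our contribution is the exact description (6) of all five methods, which lets one inclusion argument replace the separate comparisons.

## 3. Relaxed Layer

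Let $J$ be a box for layer $k$, and let $S\subseteq J$ be nonempty. We allow each activation to take any value between its bounding lines, and collect the possible pre-activations of the next layer:
$$F(S,J)=\big\{\,Wa+b\;:\;z\in S,\;\; h_J^L(z)\le a\le h_J^U(z)\,\big\}. \tag{5}$$
We call $F$ the **relaxed layer**, and suppress its dependence on $k$. The first argument is the set being propagated, and the second selects the lines. The set $F(S,J)$ is bounded, and it is nonempty by (P2). The following theorem connects it to the three update rules.

**Theorem 1.** *Let $J$ be a box and $\emptyset\ne S\subseteq J$.*

*(a) If $J'\supseteq J$ is a box and $S\subseteq S'\subseteq J'$, then $F(S,J)\subseteq F(S',J')$.*

*(b) For $g$ and $\tilde g$ as in (4), $\inf_{F(S,J)}g=\inf_S\tilde g$.*

*(c) If $S$ is a box $[\alpha_k,\beta_k]$, then $\square F(S,J)$ is the box $[\alpha_{k+1},\beta_{k+1}]$ given by (3). In particular, $\square F(J,J)$ is the box (2).*

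The proof is in Appendix A.2. In words, a backward step keeps the relaxed set intact, LBP encloses it in a box separately for each input, and IBP encloses it in one box for all inputs.

## 4. Ordering the Five Methods

We label IBP, CROWN-IBP, LBP, CROWN-LBP and CROWN by $I$, $CI$, $L$, $CL$ and $C$. For each label $M$ and each $x\in X$, we define sets $S_k^M(x)$ together with their overall boxes
$$J_k^M=\square\bigcup_{x\in X}S_k^M(x).$$
We start from $S_1^M(x)=\{A_1(x)\}$ and put
$$
\begin{aligned}
S_{k+1}^{C}(x)&=F\big(S_k^{C}(x),\,J_k^{C}\big),\\
S_{k+1}^{CL}(x)&=F\big(S_k^{CL}(x),\,J_k^{L}\big),\\
S_{k+1}^{CI}(x)&=F\big(S_k^{CI}(x),\,J_k^{I}\big),\\
S_{k+1}^{L}(x)&=\square F\big(S_k^{L}(x),\,J_k^{L}\big),\\
S_{k+1}^{I}(x)&=\square F\big(J_k^{I},\,J_k^{I}\big).
\end{aligned}\tag{6}
$$
Part (a) of Theorem 1 makes these sets nested. Parts (b) and (c) show that $J_m^M$ is exactly the output of method $M$. This yields the main theorem.

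**Theorem 2** (Lyu et al. [4, Theorem 2]). *Let $l_M^{(m)},u_M^{(m)}$ be the output bounds of method $M$ under the tight strategy. Then*
$$
\begin{aligned}
l_I^{(m)}&\le\{l_L^{(m)},\,l_{CI}^{(m)}\}\le l_{CL}^{(m)}\le l_C^{(m)},\\
u_I^{(m)}&\ge\{u_L^{(m)},\,u_{CI}^{(m)}\}\ge u_{CL}^{(m)}\ge u_C^{(m)}.
\end{aligned}
$$
*A relation with braces is asserted for both entries.*

The proof is in Appendix A.3. The theorem also covers classification margins, since an affine objective can be absorbed into $A_m$. Soundness of all five methods is a by-product: by (P2) and induction, the true pre-activation $z^{(k)}$ lies in the smallest set $S_k^C(x)$.

Some restriction on the lines is necessary. CROWN's adaptive strategy may choose $h_J^L(z)=z$ when $l<0$, which violates (P1). For parallel bounding lines, Tang [7] shows that a longer backward pass can give a worse bound.

## 5. Other Activations

The proofs of Theorems 1 and 2 use the activation and its lines only through (P1) and (P2). Consider the ParamRamp activation of [4],
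$$\sigma(z)=\eta z+(1-\eta)\min\{\max\{z,0\},r\},\qquad 0\le\eta\le1,\quad 0<r\le\infty,$$
whose parameters may vary between neurons. It is LeakyReLU when $r=\infty$. On $[l,u]$, we take the lower line $\eta z$ if $l<0<u$, and the upper line $r+\eta(z-r)$ if $l<r<u$. Any line not yet specified is the chord of $\sigma$ over $[l,u]$. If $l=u$, we use a linear piece of $\sigma$ through that point.

This rule is the tight strategy when $\eta=0$ and $r=\infty$. It satisfies (P1) and (P2), as we check in Appendix A.4, so Theorem 2 holds for these networks too.

## 6. Examples

We illustrate the theorem on three ReLU networks with $X=[-1,1]$. In each difference below, the two terms are computed by separate neurons.

- $N_1$ computes $y=\sigma(x)$ and outputs $\sigma(y)-\sigma(y)$.
- $N_2$ outputs $\sigma\big(\sigma(x+1)-\sigma(x+1)\big)$.
- $N_3$ outputs $\sigma(N_1(x))$.

All three are identically zero. Formulas (2)–(4) give the following output boxes.

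| Network | IBP | LBP | CROWN-IBP | CROWN-LBP | CROWN |
|---|---|---|---|---|---|
| $N_1$ | $[-1,1]$ | $[-1,1]$ | $\{0\}$ | $\{0\}$ | $\{0\}$ |
| $N_2$ | $[0,2]$ | $\{0\}$ | $[0,1]$ | $\{0\}$ | $\{0\}$ |
| $N_3$ | $[0,1]$ | $[0,1]$ | $[0,\frac12]$ | $[0,\frac12]$ | $\{0\}$ |

Thus each comparison in Theorem 2 can be strict, and neither LBP nor CROWN-IBP dominates the other.

## 7. Conclusion

We describe IBP, LBP, CROWN and their two hybrids as iterations of one monotone map on sets. Their tightness order follows because enlarging an argument of this map, or enclosing its value in a box, can only enlarge the result. The same proof applies to any activation whose bounding lines satisfy (P1) and (P2).

## Appendix A. Proofs

### A.1 Properties of the tight strategy

(P1) and the two middle inequalities of (P2) are immediate from the table in Section 2. For the outer inequalities, let $J\subseteq J'$. If a line for $J$ agrees with $\sigma$ at both endpoints of $J$, the required inequality holds at those endpoints, and hence on $J$, since both sides are affine. The only other line is the lower line of an unstable $J$. In that case $J'$ is unstable too, and both lower lines are zero. ∎

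### A.2 Proof of Theorem 1

(a) By (P2), every pair $(z,a)$ allowed in (5) for $(S,J)$ is allowed for $(S',J')$.

(b) Fix $z\in S$. By (P2), $[h_J^L(z),h_J^U(z)]$ is a nonempty box. By (1), the minimum of $g(Wa+b)$ over $a$ in this box is $\tilde g(z)$. Now take the infimum over $z\in S$.

(c) When $S$ is a box, the constraints in (5) separate by coordinate. In each coordinate, the allowed pairs $(z_i,a_i)$ form a possibly degenerate trapezoid, so $a_i$ ranges over an interval. As the slopes are nonnegative, $a$ ranges over exactly $[h_J^L(\alpha_k),h_J^U(\beta_k)]$. Applying (1) to the rows of $W$ and $-W$ gives (3). For $S=J$, (P1) turns (3) into (2). ∎

### A.3 Proof of Theorem 2

**The sets are nested.** We show by induction on $k$ that the sets in (6) are well defined and satisfy
$$S_k^C\subseteq S_k^{CL}\subseteq\{S_k^L,\,S_k^{CI}\}\subseteq S_k^I \tag{7}$$
at every $x\in X$, where we omit the argument $x$. For $k=1$ all five sets coincide. Assume (7) at layer $k$. Taking unions over $x$ and enclosing boxes gives
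$$J_k^C\subseteq J_k^{CL}\subseteq\{J_k^L,\,J_k^{CI}\}\subseteq J_k^I. \tag{8}$$
Since $S_k^M\subseteq J_k^M$, the first argument of each $F$ in (6) lies in the second. Theorem 1(a) now gives
$$F(S_k^C,J_k^C)\subseteq F(S_k^{CL},J_k^L)\subseteq\big\{\square F(S_k^L,J_k^L),\;F(S_k^{CI},J_k^I)\big\}\subseteq\square F(J_k^I,J_k^I).$$
This is (7) at layer $k+1$. The first set is nonempty and the last is a box independent of $x$, so every $J_{k+1}^M$ is defined.

**The methods compute the boxes $J_m^M$.** By Theorem 1(c) and induction on $k$, $J_k^I$ is the box of IBP. In the same way $S_k^L(x)=[\alpha_k(x),\beta_k(x)]$, so $J_k^L$ is the box of LBP.

Now let $M\in\{CI,CL,C\}$, and let $g$ be affine on layer $k$. Applying Theorem 1(b) $k-1$ times gives
$$\inf_{S_k^M(x)}g=g_1(A_1(x)),$$
where $g_1$ results from backward steps through the boxes in the second argument of (6). Taking the infimum over $x$, with $g(z)=\pm z_i$, shows that $J_k^M$ is the output of the backward pass through those boxes. For $CI$ and $CL$, they are the boxes of IBP and LBP. For $C$, they are $J_1^C,\dots,J_{k-1}^C$, which are the boxes of CROWN by induction on $k$.

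Hence $J_m^M=[l_M^{(m)},u_M^{(m)}]$ for all five methods, and (8) at $k=m$ is the theorem. ∎

### A.4 Bounding lines for ParamRamp

We have $\eta z\le\sigma(z)$ everywhere, with equality for $z\le0$. For finite $r$, we also have $\sigma(z)\le r+\eta(z-r)$ everywhere, with equality for $z\ge r$. On $[l,u]$, the function $\sigma$ is concave unless $l<0<u$, and convex unless $l<r<u$. So the chords are valid bounds wherever they are used. All slopes are nonnegative, and (P1) and the middle inequalities of (P2) follow.

The outer inequalities hold for chords by the endpoint argument of Appendix A.1. Any other line is selected because $0$ or $r$ is interior to $J$. That point is then interior to $J'\supseteq J$, which selects the same line. ∎
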